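# Sharp Limits of Treatment Selection in Seamless II/III Trials with Covariate Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Xia (2025) give a model-robust seamless phase II/III procedure that advances the best-looking of $K$ arms. We ask how far it can be improved. We study local alternatives when the only covariate is a stratum with $d+1$ levels and allocation is equal and ignores outcomes. As $\min(K,d)$ grows, we find the smallest effect at which an effective arm is reliably selected and confirmed, both for their procedure and for the best possible one. The thresholds are first-order exact in the worst case over populations with given bounds on effect heterogeneity and residual variance, and one population attains both. The ratio of the required sample sizes lies between $1/4$ and $1$. It tends to $1$ if $\log K=o(d)$ or if residual variance dominates. If heterogeneity dominates, it equals $K^{-2/d}$ up to $K=2^{d/2}$. Beyond that point additional arms cost the best procedure nothing, and the ratio falls to $1/4$. The improved rule uses the limiting covariance and comes from an existence proof, whose main tool is a new information inequality for posterior sampling.

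## 1 Introduction

A seamless phase II/III trial compares several treatments with a control, keeps one, and tests it on further patients. The selection cannot be undone. If the chosen arm is ineffective, no second stage can rescue the trial.

Work on these trials has concentrated on the final test. Bauer and Köhne (1994) combined stagewise $p$-values, and Hampson and Jennison (2015) optimized the combination of data. Under covariate-adaptive randomization (CAR), valid tests were developed by Ma, Wang and Zhu (2022) for linear models and by Yi and Xia (2025) for generalized linear working models; see also Zhai and Hu (2026). The customary selection rule is to *pick the winner*, that is, to keep the arm with the largest estimate. This is optimal in a strong sense for exchangeable normal errors (Bahadur and Goodman, 1952; Eaton, 1967).

The model-robust covariance of Yi and Xia need not be exchangeable. Besides independent residual errors, it contains a heterogeneity term whose rank is less than the number of strata. For correlated normal errors, the loss from picking the winner is bounded by the expected maximum error. Maiti, Xu and Jamieson (2026) show that a term of this order is unavoidable for nonadaptive designs in linear models. Bounds up to constants do not say whether any patients can be saved, and to our knowledge the sharp constants were unknown.

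We make three contributions. First, we prove an information inequality that gives a selection rule with a better worst-case guarantee than picking the winner. Second, we construct a covariance on which this guarantee cannot be improved and on which picking the winner attains its own worst case. Third, we transfer both results to trials under CAR. Together they determine, to first order, the worst-case number of patients that can be saved.

Several tools are borrowed. Bounding the loss of posterior sampling by mutual information is due to Russo and Van Roy (2016), and the passage to a minimax rule follows Bubeck et al. (2015). Our differential inequality is modeled on the concavity of entropy power (Costa, 1985; Villani, 2000), and related second derivatives appear in Payaró and Palomar (2009). Choosing a favorable noise level by averaging is a standard device (El Alaoui and Montanari, 2022). The example uses random codes (Shannon, 1959) and planting (Achlioptas and Coja-Oghlan, 2008). We also use Gaussian data splitting (Rasines and Young, 2023) and a blowing-up argument (Ahlswede, Gács and Körner, 1976).

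Section 2 describes the setting. Section 3 solves the limiting selection problem, and Section 4 returns to the trial. Section 5 evaluates the formulas, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

### 1.1 Notation

We write $[K]=\{1,\dots,K\}$, $e_k$ for a standard basis vector, $\mathsf H$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The vectors $Z\in\mathbb R^d$ and $\xi\in\mathbb R^K$ are independent and standard normal. For $\ell\ge0$, put
$$
\omega_d(\ell)=\sqrt{d\,(1-e^{-2\ell/d})},\qquad
\rho_d(\ell)=\sqrt{d\,x(1-x)}\quad\text{with } x=\min\{1-e^{-2\ell/d},\tfrac12\}.
$$
Both functions are concave, nondecreasing and zero at zero. They satisfy $\omega_d(\ell)/2\le\rho_d(\ell)\le\omega_d(\ell)\le\sqrt{2\ell}$.

## 2 Seamless Phase II/III Trial with CAR

### 2.1 The procedure and the criterion

Stage 1 assigns $n$ patients to a control (arm $0$) and $K\ge2$ experimental arms, and then selects an arm $\hat k$. Stage 2 compares $\hat k$ with the control on $N_2$ new patients. Let $\mu_k$ be the mean of the potential outcome $Y(k)$, and let $\delta_k=\mu_k-\mu_0$. The trial *succeeds* if it approves $\hat k$ and $\delta_{\hat k}>0$. It makes a *false approval* if it approves $\hat k$ and $\delta_{\hat k}\le0$.

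The *Yi–Xia procedure* takes $\hat k=\arg\max_k\hat\delta_k$. It approves when the product of a Stage 1 Dunnett $p$-value and a Stage 2 model-robust Wald $p$-value is below a constant $c_\alpha$. We use its version with stratified permuted blocks (STRPB) of fixed size and differences of sample means. Since the stratum is the only covariate, further adjustment gives no first-order gain.

### 2.2 Populations and local alternatives

Let $S\in[d+1]$ be the stratum. Put $m_k(s)=E\{Y(k)\mid S=s\}$ and $v_k=E\,\mathrm{Var}\{Y(k)\mid S\}$. For $\sigma\ge0$ and $\nu>0$, let $\mathcal P(\sigma,\nu)$ be the class of populations with positive stratum probabilities, finite fourth moments, $\mu_0=\dots=\mu_K$, and
$$
\mathrm{Var}\{m_k(S)-m_0(S)\}\le\sigma^2,\qquad 0<(K+1)v_k\le\nu^2\qquad(0\le k\le K).
$$

**Assumption 1 (Local sequence at $P$).** In the $n$th trial, patients are independent draws from $P_n$, and their outcomes have uniformly bounded fourth moments. The stratum probabilities and the conditional means and variances converge to those of $P$. Finally, $\sqrt n\,\delta\to h\in\mathbb R^K$.

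### 2.3 The limiting selection problem

Choose $\phi:[d+1]\to\mathbb R^d$ with $E\phi(S)=0$ and $E\phi(S)\phi(S)^\top=I_d$. Then $m_k(s)-m_0(s)=\langle a_k,\phi(s)\rangle$ for vectors with $\|a_k\|\le\sigma$. Let $A$ be the matrix with rows $a_k^\top$. Under STRPB,
$$
\sqrt n\,\hat\delta\ \xrightarrow{d}\ N\Big(h,\ AA^\top+(K+1)\{\mathrm{diag}(v_1,\dots,v_K)+v_0\mathbf 1\mathbf 1^\top\}\Big).\tag{2.1}
$$
This is the covariance in Theorem 2 of Yi and Xia; see also Bugni, Canay and Shaikh (2019). The control error is common to all arms and does not affect selection. We are therefore led to the experiment
$$
W=h+AZ+\nu\xi,\qquad h\in\mathbb R^K,\tag{2.2}
$$
with $A$ and $\nu$ known. A rule is a possibly randomized choice $\hat k(W)$, and its *loss* is $\max_kh_k-h_{\hat k}$.

## 3 Theoretical property

We first state the information inequality, then the upper bounds, and finally the example showing that they are sharp.

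**Proposition 1 (Information inequality).** *Let $\kappa\in[K]$ and $\theta\in\mathbb R^d$ be jointly independent of $Z$. Suppose that some finite-valued variable determines $\kappa$ and that, given this variable, $\theta$ is normal, possibly degenerate. If $X=\theta+Z$ and $\max_k\|a_k\|\le1$, then*
$$
E\big\langle E(a_\kappa\mid X),Z\big\rangle\le\rho_d\{I(\kappa;X)\}.
$$

The left side is the expected loss of drawing an arm from the posterior law of the best arm $\kappa$. Standard arguments bound it by $\sqrt{2I(\kappa;X)}$ or by $\omega_d\{I(\kappa;X)\}$. The new bound is smaller and never exceeds $\sqrt d/2$.

Put $\bar\sigma^2=\sigma^2+\nu^2$ and define
$$
\Delta=\max_{0\le\ell\le\log K}\Big\{\sigma\rho_d(\ell)+\nu\sqrt{2(\log K-\ell)}\Big\},\qquad
\Omega=\max_{0\le\ell\le\log K}\Big\{\sigma\omega_d(\ell)+\nu\sqrt{2(\log K-\ell)}\Big\}.\tag{3.1}
$$

**Theorem 2 (Upper bounds).** *For $\epsilon,\eta\in(0,1)$ there is a constant $C=C(\epsilon,\eta)$ such that the following hold in (2.2), for all $K$, $d$, $\nu>0$ and $A$ with $\max_k\|a_k\|\le\sigma$.*

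1. *For every $h$, picking the winner has loss at most $\Omega+C\bar\sigma$ with probability at least $1-\eta$.*
2. *There is a rule that, for every $h$, has loss at most $(1+\epsilon)\Delta+C\bar\sigma$ with probability at least $1-\eta$.*

Without residual error there is a bound with no remainder.

**Corollary 3.** *If $\nu=0$ and $\max_k\|a_k\|\le\sigma$, the minimax expected loss in (2.2) is at most $\sigma\rho_d(\log K)\le\sigma\sqrt d/2$.*

**Theorem 4 (Sharpness).** *For $\epsilon,\eta\in(0,1)$ there is $m_0$ such that, if $\min(K,d)\ge m_0$, $\sigma,\nu\ge0$ and $\bar\sigma>0$, some $A$ with rows of norm $\sigma$ has both of the following properties.*

1. *At $h=(1-\epsilon)\Omega\,e_1$, picking the winner selects arm $1$ with probability at most $\eta$.*
2. *There are pairs $(\theta^j,b^j)$, $j\in[J]$, whose effects $h^j=b^j+A\theta^j$ satisfy $\max_kh^j_k\ge(1-\epsilon)\Delta$, such that every rule based on $X=\theta^j+Z$ and $V=b^j+\nu\xi$ has*
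$$
\frac1J\sum_{j=1}^JP_j\big(h^j_{\hat k}>0\big)\le\eta .
$$

Since $W=V+AX$, part 2 covers every rule in (2.2). Also,
$$
\Delta/\bar\sigma\ge\tfrac14\sqrt{\min(d,2\log K)},\tag{3.2}
$$
so the remainders in Theorem 2 are of smaller order. Hence $\Delta$ and $\Omega$ are the exact worst-case thresholds to first order.

**Remark 1.** Picking the winner misses an isolated effective arm whenever chance stratum frequencies lift another arm higher. Such fluctuations move the estimates only within the column space of $A$, so an isolated effect looks different from them. To imitate a fluctuation, the best arm must be accompanied by gains in the arms correlated with it. A wrong choice among those arms then costs less. The factor $1-x$ in $\rho_d$ measures this saving.

## 4 Application to seamless trials

Probabilities below are lower or upper limits as $n\to\infty$, with $K$ and $d$ fixed.

**Theorem 5.** *Fix $\alpha,\epsilon,\eta\in(0,1)$ and $f>0$, and let $N_2/n\to f$. There is $m_0$ such that the following hold whenever $\min(K,d)\ge m_0$, $\sigma\ge0$ and $\nu>0$.*

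*(a) For every $P\in\mathcal P(\sigma,\nu)$ and along every local sequence at $P$:*

1. *The Yi–Xia procedure succeeds with probability at least $1-\eta$ if $\max_kh_k\ge(1+\epsilon)\Omega$.*
2. *A procedure using STRPB succeeds with probability at least $1-\eta$ if $\max_kh_k\ge(1+\epsilon)\Delta$, and makes a false approval with probability at most $\alpha$. Its selection rule depends on the covariance in (2.1), but not on the local sequence.*

*(b) There is one $P\in\mathcal P(\sigma,\nu)$, with normal residuals, for which:*

1. *Along a local sequence with $\max_kh_k=(1-\epsilon)\Omega$, the Yi–Xia procedure succeeds with probability at most $\eta$.*
2. *There are finitely many local sequences, each with $\max_kh_k\ge(1-\epsilon)\Delta$, over which every procedure has average success probability at most $\eta$. Here Stage 1 may use any allocation rule that ignores outcomes and whose arm proportions converge in probability to $1/(K+1)$ under $P$. The selection rule and Stage 2 are arbitrary.*

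Part (b2) covers complete randomization, STRPB and the usual minimization designs. In (a2), approval uses only Stage 2 patients, so a wrong covariance can harm selection but not the error rate.

**Remark 2 (Other estimands).** The log relative risk and log odds ratio have the form $g(\mu_k)-g(\mu_0)$ with $g$ increasing. They define the same effective arms and the same ranking of estimates as $\delta$. The statements about selection therefore apply to them whenever they are defined, with $h$ measured on the scale of the means.

## 5 Numerical values

Because $h=\sqrt n\,\delta$, the ratio of the optimal sample size to that of the Yi–Xia procedure is $\Delta^2/\Omega^2$, to first order. It always lies in $[1/4,1]$ and is below $1$ when $\sigma>0$. It tends to $1$ if $\log K/d\to0$ or $\sigma/\nu\to0$. In those regimes their procedure cannot be improved in the worst case.

As $\nu/\sigma\to0$ with $K$ and $d$ fixed,
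$$
\frac{\Delta^2}{\Omega^2}\to
\begin{cases}
K^{-2/d},&K\le2^{d/2},\\[2pt]
\{4(1-K^{-2/d})\}^{-1},&K\ge2^{d/2}.
\end{cases}
$$
The table evaluates this limit; it is not a simulation.

| $(\log_2K)/d$ | $1/8$ | $1/4$ | $1/2$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\Omega/(\sigma\sqrt d)$ | 0.399 | 0.541 | 0.707 | 0.866 | 0.968 | 1 |
| $\Delta/(\sigma\sqrt d)$ | 0.366 | 0.455 | 0.500 | 0.500 | 0.500 | 0.500 |
| $\Delta^2/\Omega^2$ | 0.841 | 0.707 | 0.500 | 0.333 | 0.267 | 0.250 |

Residual noise reduces the gain. For $\sigma=\nu$ and $K=2^{d/2}$, formula (3.1) gives a ratio of about $0.92$.

## 6 Discussion

The covariance derived by Yi and Xia contains information for selection that picking the winner does not use. We have found its exact first-order worst-case value, which is at most a fourfold saving in patients.

A substantial gain requires very many arms and a residual variance at most of order $\sigma^2/K$. For ordinary trials the lower bound is thus the more relevant conclusion. Our thresholds are worst-case and asymptotic, and the improved rule is not explicit. Finding a computable rule and treating response-adaptive allocation remain open.

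# Supplementary Material

## S1 Standard facts

**(F1) Concentration.** An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$. Hence, if a set has Gaussian measure at least $p$, its $R$-neighborhood has measure at least $1-\eta$, where $R$ depends only on $p$ and $\eta$.

**(F2) Selection bias.** If $N_1,\dots,N_K$ are centered normal with variances at most $\nu^2$, then $EN_\kappa\le\nu\sqrt{2I(\kappa;N)}$ for any random index $\kappa$ (Russo and Zou, 2016).

**(F3) Rate–distortion bound.** If $\max_k\|a_k\|\le1$, then $u=E\langle a_\kappa,Z\rangle\le\omega_d\{I(\kappa;Z)\}$. Indeed, $E\|Z-ua_\kappa\|^2\le d-u^2$, so $\mathsf H(Z\mid\kappa)\le\frac d2\log\{2\pi e(1-u^2/d)\}$.

**(F4) Tweedie and de Bruijn identities.** If $U$ is a finite normal mixture independent of $\xi$, $\nu>0$ and $U_c=U+\nu\sqrt c\,\xi$, then $E\|E(\xi\mid U_c)\|^2=2c\,\partial_c\mathsf H(U_c)$.

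**(F5) Minimax theorem.** Let $\nu>0$ in (2.2), and consider any real-valued loss function of $(h,k)$. If every finitely supported prior admits a rule with average risk at most $r$, then some rule has risk at most $r$ for every $h$. Indeed, the rules form a convex weak-star compact subset of $(L^\infty)^K$, and each risk is continuous and affine. The minimax theorem handles finite sets of $h$, and compactness handles all $h$.

## S2 Proof of Proposition 1

### S2.1 Lemmas

Write $a=a_\kappa$ and $X_\lambda=\theta+\lambda a+Z$ for $\lambda\in\mathbb R$. Put
$$
\mathcal I(\lambda)=I(\kappa;X_\lambda),\qquad m=E(a\mid X_\lambda),\qquad u(\lambda)=E\langle m,Z\rangle .
$$
Let $C_{11},C_{12},C_{22}$ be the blocks of the conditional covariance of $(a,-Z)$ given $X_\lambda$. Since $a$ and $Z$ are independent, $u=E\,\mathrm{tr}\,C_{12}$.

**Lemma 1.** *We have $\mathcal I'=u$ and $u'=E\{\mathrm{tr}\,C_{11}-\mathrm{tr}(C_{11}C_{22})-\mathrm{tr}(C_{12}^2)\}$.*

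**Lemma 2.** *For any positive semidefinite matrix with $d\times d$ blocks $C_{ij}$,*
$$
\mathrm{tr}(C_{11}C_{22})+\mathrm{tr}(C_{12}^2)\ge2(\mathrm{tr}\,C_{12})^2/d .
$$

### S2.2 Main proof

Let $\hat Z=E(Z\mid X_\lambda)$, $z=E\|m\|^2$ and $j=E\|\hat Z\|^2$. We can write $u$ in two ways:
$$
u=E\langle m,\hat Z\rangle=-E\langle a-m,Z-\hat Z\rangle .
$$
The Cauchy–Schwarz inequality gives $u^2\le zj$ and $u^2\le(1-z)(d-j)$. Multiplying these by $1-z$ and $z$ and adding yields
$$
u^2\le d\,z(1-z).
$$
In particular $|u|\le\sqrt d/2$. Let $\chi=\chi(u)\in[0,1/2]$ solve $d\chi(1-\chi)=u^2$. Then $z\ge\chi$, so $E\,\mathrm{tr}\,C_{11}\le1-\chi$. Lemmas 1 and 2 and Jensen's inequality give
$$
u'\le1-\chi-2u^2/d=(1-\chi)(1-2\chi).\tag{S2.1}
$$
Define $F(u)=-\frac d2\log\{1-\chi(u)\}$. For $0<u<\sqrt d/2$, differentiation gives $F'(u)=u/\{(1-\chi)(1-2\chi)\}$. In this range, (S2.1) implies
$$
\frac{d}{d\lambda}F\{u(\lambda)\}\le u(\lambda)=\mathcal I'(\lambda).
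$$

There is nothing to prove if $u(0)\le0$. Otherwise fix $0<u_1<u_2<u(0)$. Because $\mathcal I\ge0$, its derivative cannot exceed $u_1$ throughout $(-\infty,0]$. Let $\lambda_1$ be the last point before $0$ at which $u=u_1$, and let $\lambda_2$ be the first point after $\lambda_1$ at which $u=u_2$. Then $u\ge u_1$ on $[\lambda_1,0]$ and $u\le u_2$ on $[\lambda_1,\lambda_2]$. Hence
$$
\mathcal I(0)\ge\mathcal I(\lambda_2)-\mathcal I(\lambda_1)\ge F(u_2)-F(u_1).
$$
Letting $u_1\downarrow0$ and $u_2\uparrow u(0)$ gives $\chi\{u(0)\}\le1-e^{-2\mathcal I(0)/d}$. Since also $\chi\le1/2$, the proposition follows. ∎

### S2.3 Proof of lemmas

*Proof of Lemma 1.* The density $p$ of $X_\lambda$ is a finite mixture of nondegenerate normal densities. The function $\psi=\log p$, the field $m$ and their derivatives grow at most polynomially, locally uniformly in $\lambda$. This justifies the differentiations and integrations by parts below.

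Bayes' formula gives
$$
\nabla\psi=-\hat Z,\qquad\nabla^2\psi=C_{22}-I_d,\qquad\nabla m=C_{12}.
$$
With $Q=C_{11}+mm^\top$, we also have $\partial_\lambda p=-\mathrm{div}(pm)$ and $\partial_\lambda^2p=\sum_{i,j}\partial_i\partial_j(pQ_{ij})$. The entropy $\mathsf H(X_\lambda\mid\kappa)$ does not depend on $\lambda$. Therefore $\mathcal I'=-\int\psi\,\partial_\lambda p=-E\langle m,\nabla\psi\rangle=u$, and
$$
\mathcal I''=-\int\psi\,\partial_\lambda^2p-\int\frac{(\partial_\lambda p)^2}{p}
=-E\,\mathrm{tr}(Q\nabla^2\psi)-E\big(\mathrm{div}\,m+\langle m,\nabla\psi\rangle\big)^2 .
$$
Two integrations by parts show that the last expectation equals $E\,\mathrm{tr}\{(\nabla m)^2\}-E(m^\top\nabla^2\psi\,m)$. Thus $\mathcal I''=-E\,\mathrm{tr}(C_{11}\nabla^2\psi)-E\,\mathrm{tr}(C_{12}^2)$, as claimed. ∎

*Proof of Lemma 2.* By continuity, assume $C_{11}$ is invertible. Then $C_{22}\succeq C_{12}^\top C_{11}^{-1}C_{12}$. With $B=C_{11}^{-1/2}C_{12}C_{11}^{1/2}$, the left side is at least
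$$
\mathrm{tr}(B^\top B)+\mathrm{tr}(B^2)=\tfrac12\|B+B^\top\|_F^2\ge2(\mathrm{tr}\,B)^2/d .
$$
Finally, $\mathrm{tr}\,B=\mathrm{tr}\,C_{12}$. ∎

## S3 Proof of Theorem 2 and Corollary 3

### S3.1 Lemmas

**Lemma 3.** *Let $\nu>0$ and $\gamma\in(0,1)$. For a finitely supported prior on $h$, let $\kappa=\kappa(h)$ be a best arm. There is a rule $\kappa'$ with*
$$
E(h_\kappa-h_{\kappa'})\le\sqrt{1+\gamma}\,\Big\{\Delta+\frac\nu\gamma\sqrt{2d\,P(\kappa'=\kappa)}\Big\}.
$$

**Lemma 4.** *Let $\nu>0$. Suppose that a rule has loss at most $r$ with probability at least $p>0$, for every $h$. For $\gamma>0$ and $\eta\in(0,1)$, another rule has loss at most $e^\gamma r+C\bar\sigma$ with probability at least $1-\eta$, for every $h$. The constant $C$ depends only on $p,\gamma,\eta$.*

### S3.2 Main proof

*Part 1.* Let $N=AZ+\nu\xi$ and $k^\circ=\arg\max_kN_k$. Independence of $Z$ and $\xi$ gives $I(k^\circ;Z)+I(k^\circ;\xi)\le\log K$. By (F2) and (F3), $E\max_kN_k\le\Omega$. The loss from picking the winner is at most $\max_kN_k-N_{k^*}$, where $k^*$ is a best arm. Its mean is therefore at most $\Omega$, and (F1) gives part 1. The same proof allows unequal residual variances bounded by $\nu^2$.

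*Part 2.* Fix $\gamma\le1/6$. We claim that some rule satisfies
$$
P_h(\text{loss}\le e^{3\gamma}\Delta)\ge\gamma^5\quad\text{for every }h.\tag{S3.1}
$$

First suppose $\log K<\gamma d$. For $\ell\le\log K$, put $y=2\ell/d\le2\gamma<\log2$. Since $(1-e^{-y})e^{-y}\ge ye^{-2y}$, we have $\rho_d(\ell)\ge e^{-2\gamma}\sqrt{2\ell}$. Thus $\Omega\le e^{2\gamma}\Delta$. By Markov's inequality, picking the winner satisfies (S3.1), because $1-e^{-\gamma}\ge\gamma^5$.

Now suppose $\log K\ge\gamma d$, so that $\Delta\ge\nu\sqrt{2\gamma d}$. Take a finitely supported prior and the rule in Lemma 3. If $P(\kappa'=\kappa)\ge\gamma^5$, its loss is zero with at least that probability. Otherwise its expected loss is at most $(1+\gamma)^{3/2}\Delta\le e^{2\gamma}\Delta$, and Markov's inequality applies again. In both cases (S3.1) holds on average over the prior. Fact (F5) proves the claim.

Apply Lemma 4, choosing $\gamma$ so that $e^{4\gamma}\le1+\epsilon$. This proves part 2.

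*Corollary 3.* Add independent $N(0,\nu^2I_K)$ noise with $\nu>0$. Lemma 3 and (F5) bound the minimax expected loss by $\sqrt{1+\gamma}\,(\Delta+\nu\sqrt{2d}/\gamma)$. Let $\nu\downarrow0$ and then $\gamma\downarrow0$. ∎

### S3.3 Proof of lemmas

*Proof of Lemma 3.* For $c\in[1,1+\gamma]$, let $h'=h+\nu\sqrt c\,\xi$. With independent standard normal $Z_1,Z_2\in\mathbb R^d$, define
$$
U=h'+\sqrt{1+1/\gamma}\,AZ_1,\qquad U'=h'+\sqrt{1+\gamma}\,AZ_2,\qquad W_c=\frac{\gamma U+U'}{1+\gamma}.
$$
A covariance calculation gives
$$
W_c=h'+AZ,\qquad U=W_c+\gamma^{-1/2}AG,
$$
where $Z$ and $G$ are independent standard normal vectors, independent of $(h,\xi)$. So $W_c$ can be generated from $W$ by adding noise. Moreover, the posterior of $(h,\xi)$ given $(U,U')$ depends only on $W_c$.

Let $q$ be the vector of posterior probabilities of $\kappa$ given $W_c$, and draw $\kappa'$ from $q$. Since $E\xi_\kappa=0$,
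$$
E(h_\kappa-h_{\kappa'})=E(h'_\kappa-h'_{\kappa'})+\nu\sqrt c\,E\xi_{\kappa'}.\tag{S3.2}
$$

*Step 1: the heterogeneity term.* Put $\theta=-\gamma^{-1/2}Z_1$ and $X=\theta+Z_2$. Then
$$
h'=U+\sqrt{1+\gamma}\,A\theta,\qquad U'=U+\sqrt{1+\gamma}\,AX .
$$
The component of $X$ in $\ker A$ is independent of $(h,\xi,U,U')$, so $q$ is also the posterior given $(U,X)$. Given $U$, the labels $\kappa$ and $\kappa'$ have the same law. With $m=E(a_\kappa\mid U,X)$, it follows that
$$
E(h'_\kappa-h'_{\kappa'})=\sqrt{1+\gamma}\,E\langle a_\kappa-m,\theta\rangle=\sqrt{1+\gamma}\,E\langle m,Z_2\rangle .
$$
Given $(h,U)$, the vector $\theta$ is normal, so Proposition 1 applies conditionally on $U$. Put $\ell=I(\kappa;X\mid U)$. Concavity of $\rho_d$ gives
$$
E(h'_\kappa-h'_{\kappa'})\le\sqrt{1+\gamma}\,\sigma\rho_d(\ell).
$$
The chain rule gives $I(\kappa;U)\le\log K-\ell$.

*Step 2: the residual term.* Let $\hat\xi_W=E(\xi\mid W_c)$ and $\hat\xi_U=E(\xi\mid U)$. Then $E\xi_{\kappa'}=E\langle q,\hat\xi_W\rangle$. If $\kappa''$ is drawn from the posterior of $\kappa$ given $U$, (F2) and data processing give
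$$
E\langle q,\hat\xi_U\rangle=E\xi_{\kappa''}\le\sqrt{2I(\kappa'';U)}=\sqrt{2I(\kappa;U)}.
$$
Since $E\|q\|^2=P(\kappa'=\kappa)$, the Cauchy–Schwarz inequality yields
$$
E\xi_{\kappa'}\le\sqrt{2(\log K-\ell)}+\big\{P(\kappa'=\kappa)\,E\|\hat\xi_W-\hat\xi_U\|^2\big\}^{1/2}.
$$

*Step 3: the choice of $c$.* Let $D(c)=\mathsf H(U)-\mathsf H(W_c)=I(G;U)$. As $G$ is independent of $h'$,
$$
0\le D(c)\le I(G;U\mid h')\le\tfrac d2\log(1+1/\gamma)\le\frac d{2\gamma}.
$$
Since $\hat\xi_U=E(\hat\xi_W\mid U)$, (F4) gives
$$
E\|\hat\xi_W-\hat\xi_U\|^2=E\|\hat\xi_W\|^2-E\|\hat\xi_U\|^2=-2cD'(c).
$$
By the mean value theorem, this is at most $2d/\gamma^2$ for some $c\in[1,1+\gamma]$. Choose this $c$, substitute Steps 1 and 2 into (S3.2), and use the definition of $\Delta$. ∎

*Proof of Lemma 4.* Let $\Sigma=AA^\top+\nu^2I_K$, and choose $t>0$ with $1+2t^2=e^{2\gamma}$. Generate independent $G_0,\dots,G_L\sim N(0,\Sigma)$, with $L$ chosen below. The vectors $W'=W+tG_0$ and $W''=W-G_0/t$ are independent.

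Apply the given rule to each $e^{-\gamma}(W'+tG_i)$, $i\in[L]$. These vectors have law $N(e^{-\gamma}h,\Sigma)$. Thus each resulting candidate is *good*, meaning that its loss is at most $e^\gamma r$, with probability at least $p$.

Write $W'=h+\sqrt{1+t^2}\,\Sigma^{1/2}z$, where $z$ is standard normal. Let $Q(z)$ be the conditional probability that a candidate is good. The Cauchy–Schwarz inequality, applied to a normal likelihood ratio, gives
$$
Q(z')^2\le Q(z)\exp\{(1+t^{-2})\|z-z'\|^2\}.
$$
The set $\{Q\ge p/2\}$ has Gaussian measure at least $p/2$. By (F1), with probability at least $1-\eta/3$ we have $Q(z)\ge q_0$, for some $q_0=q_0(p,\gamma,\eta)>0$. Choose $L$ with $(1-q_0)^L\le\eta/3$. The list then contains a good candidate with probability at least $1-2\eta/3$.

Select the candidate with the largest coordinate of $W''$. The list is independent of $W''$. With probability at least $1-\eta/3$, all its coordinates of $W''-h$ are bounded in absolute value by $\bar\sigma\{2(1+t^{-2})\log(6L/\eta)\}^{1/2}$. This step adds at most twice that amount to the loss. ∎

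## S4 Proof of Theorem 4

### S4.1 Lemmas

**Lemma 5.** *Fix $\gamma,\eta\in(0,1)$. If $\min(M,d)$ is large enough, each of the following holds for some unit vectors $u_1,\dots,u_M\in\mathbb R^d$.*

*(a) $P\{\max_k\langle u_k,Z\rangle\ge(1-\gamma)\omega_d(\log M)\}\ge1-\eta$.*

*(b) There are $b\in\mathbb R^M$ and $\theta_1,\dots,\theta_J$ with $\max_k(b_k+\langle u_k,\theta_j\rangle)\ge(1-\gamma)\rho_d(\log M)$ for every $j$. If $j$ is uniform, every rule based on $\theta_j+Z$ finds a $k$ with $b_k+\langle u_k,\theta_j\rangle>0$ with probability at most $\eta$.*

The next lemma is classical (Ingster and Suslina, 2003).

**Lemma 6.** *Fix $\gamma\in(0,1)$, let $\beta=(1-\gamma)\sqrt{2\log L}$, and let $l$ be uniform on $[L]$. As $L\to\infty$, the mixture of the laws $N(\beta e_l,I_L)$ approaches $N(0,I_L)$ in total variation. The best probability of identifying $l$ tends to zero.*

### S4.2 Main proof

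Put $\gamma=\epsilon/4$. For $\ell\in[0,\log K]$, define
$$
M=\big\lceil K^{\gamma/4}e^{(1-\gamma)\ell}\big\rceil,\qquad L=\big\lceil K^{\gamma/4}(Ke^{-\ell})^{1-\gamma}\big\rceil .
$$
Both are at least $K^{\gamma/4}$, and $ML\le4K^{1-\gamma/2}\le(K-1)/2$ for large $K$. By concavity, replacing $(\ell,\log K-\ell)$ with $(\log M,\log L)$ retains at least a fraction $1-\gamma$ of either objective in (3.1). Let $(M,L)$ come from the maximizer for $\Delta$, and $(M',L')$ from that for $\Omega$.

Apply Lemma 5 with $\eta/2$ in place of $\eta$. Group I consists of $L$ arms with row $\sigma u_k$ for each $k\in[M]$, where the $u_k$ satisfy (b). Group II consists of $L'$ arms with row $\sigma u'_k$ for each $k\in[M']$, where the $u'_k$ satisfy (a). The other arms, which include arm $1$, have arbitrary rows of norm $\sigma$. All $o(1)$ terms below are uniform in $\sigma$ and $\nu$.

*Part 1.* In Group II, first maximize $\langle u'_k,Z\rangle$, and then maximize $\xi$ over the $L'$ copies of that vector. With probability at least $1-\eta/2-o(1)$, the resulting coordinate of $W$ is at least
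$$
(1-\gamma)\big\{\sigma\omega_d(\log M')+\nu\sqrt{2\log L'}\big\}\ge(1-\epsilon/2)\Omega .
$$
On the other hand, $W_1=(1-\epsilon)\Omega+O_p(\bar\sigma)$. Part 1 follows from (3.2) and $\Omega\ge\Delta$.

*Part 2.* Index the alternatives by $(j,l)\in[J]\times[L]$ and take $\theta=\theta_j$. Give every copy of $u_k$ in Group I the offset $\sigma b_k$. Give all arms outside Group I the offset $-\sigma\max_i\|\theta_i\|$. Finally, raise by $\nu\beta$ the $l$th copy of an index maximizing $b_k+\langle u_k,\theta_j\rangle$, where $\beta$ is as in Lemma 6. That arm has effect at least $(1-\gamma)^2\Delta\ge(1-\epsilon)\Delta$.

A selected arm can have positive effect in only two ways.

- It is the raised arm. By Lemma 6 this has probability $o(1)$, even if $j$ is revealed.
- It is a copy of some $u_k$ with $b_k+\langle u_k,\theta_j\rangle>0$. By Lemma 6, removing the raise changes the law of $(j,X,V)$ by $o(1)$ in total variation. Without the raise, $V$ is independent of $(j,X)$. Lemma 5(b) therefore bounds the probability by $\eta/2+o(1)$.

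This proves part 2. ∎

### S4.3 Proof of lemmas

*Proof of Lemma 5.* Limits are taken along any sequence with $\min(M,d)\to\infty$. Let $\zeta_1,\dots,\zeta_M$ be independent $N(0,I_d)$ vectors, and put $u_k=\zeta_k/\|\zeta_k\|$. Set $\tau=\gamma/5$.

For $y\in(0,1)$ and a standard normal $\zeta$ independent of $Z$, consider the pair $(\zeta,U)$ with $U=\sqrt y\,\zeta+\sqrt{1-y}\,Z$. Let $\Lambda(\zeta,U)$ be its density relative to the product of its marginals. Under the joint law,
$$
\log\Lambda=-\tfrac d2\log(1-y)+\tfrac12(\|U\|^2-\|Z\|^2),
$$
which has mean $-\frac d2\log(1-y)$ and variance $dy$. Also $\langle\zeta/\|\zeta\|,U\rangle=\sqrt{dy}+O_p(1)$.

*(a)* Take $y=1-M^{-2(1-\tau)/d}$. Then $(1-\tau)\omega_d^2(\log M)\le dy\le2\log M$. By Chebyshev's inequality, the event
$$
\langle\zeta/\|\zeta\|,U\rangle\ge(1-\tau)\sqrt{dy},\qquad\Lambda(\zeta,U)\le M^{1-\tau/2}
$$
has probability tending to one. Hence its conditional probability is at least $1/2$ for a set of values of $U$ whose Gaussian measure tends to one.

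For each such value, a change of measure shows that an independent $\zeta_k$ satisfies the first inequality with probability at least $M^{\tau/2-1}/2$. So at least one of the $M$ vectors does, with probability tending to one. Averaging over the vectors proves (a).

*(b)* Put
$$
x=\min\{1-M^{-2/d},\tfrac12\},\quad y=(1-\tau)x,\quad s=\sqrt{y/(1-y)},\quad M_0=\min\{M,\lfloor2^{d/2}\rfloor\}.
$$
Note that $dx\to\infty$. Let $\kappa$ be uniform on $[M_0]$ and $\theta_j=s\zeta_j$. Observing $\theta_\kappa+Z$ is equivalent to observing $U=\sqrt y\,\zeta_\kappa+\sqrt{1-y}\,Z$.

Write $\Lambda_k=\Lambda(\zeta_k,U)$ and $\bar\Lambda=M_0^{-1}\sum_{k\le M_0}\Lambda_k$. Given $U$ and all the $\zeta_k$, the posterior probability of $k$ is $\Lambda_k/(M_0\bar\Lambda)$. The variable $\bar\Lambda$ is the density of the law of these data relative to the product law, so $P(\bar\Lambda\le t)\le t$. Furthermore,
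$$
\log M_0-E\log\Lambda_\kappa\ge\tfrac d2\log\tfrac{1-y}{1-x}-\log2\ge\tau dx/2-\log2 ,
$$
and the variance of $\log\Lambda_\kappa$ is at most $dx$. Thus $\Lambda_\kappa/M_0\to0$ in probability.

Let $r_k$ be the unit vector in the direction of $\zeta_k-\sqrt y\,U$. For $k\ne\kappa$, weighting by $\Lambda_k$ makes $r_k$ uniform on the sphere, conditionally on $(\zeta_\kappa,U)$.Consequently $E\{\Lambda_k\langle r_\kappa,r_k\rangle^2\mid\kappa,\zeta_\kappa,U\}=1/d$. If $\kappa'$ is a fresh posterior draw, it follows that
$$
E\langle r_\kappa,r_{\kappa'}\rangle^2=E\,\frac{M_0^{-1}\sum_{k\le M_0}\Lambda_k\langle r_\kappa,r_k\rangle^2}{\bar\Lambda}\to0 .
$$
Indeed, the numerator is $o_p(1)$, $1/\bar\Lambda=O_p(1)$, and the ratio is at most one.

Let $R$ be the posterior mean of $r_\kappa r_\kappa^\top$. The last display says that $E\,\mathrm{tr}(R^2)\to0$. For any rule $\hat k$, which may use all the $\zeta_k$,
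$$
E\langle u_{\hat k},r_\kappa\rangle^2\le\{E\,\mathrm{tr}(R^2)\}^{1/2}\to0 .
$$
Since $\|\zeta_\kappa-\sqrt y\,U\|=O_p(\sqrt d)$, we obtain $\langle u_{\hat k},\zeta_\kappa\rangle=\sqrt y\,\langle u_{\hat k},U\rangle+o_p(\sqrt d)$.

The vector $U$ is independent of the $u_k$ with $k\ne\kappa$. By (F1), (F3) and $\langle u_\kappa,U\rangle=\sqrt{dy}+O_p(1)$, we have $\max_{k\le M_0}\langle u_k,U\rangle\le\sqrt{dx}+O_p(1)$. Therefore
$$
P\big\{\hat k\le M_0,\ \langle u_{\hat k},\zeta_\kappa\rangle>(x+\tau)\sqrt d\big\}\to0.\tag{S4.1}
$$

Set $b_k=-s(x+\tau)\sqrt d$ for $k\le M_0$ and $b_k=-\max_j\|\theta_j\|$ otherwise. Apply (S4.1) to the Bayes rule given the $\zeta_k$. We can then fix these vectors so that every rule finds a positive effect with probability at most $\eta/2$, and so that at least half of the indices $j\le M_0$ satisfy $\|\zeta_j\|\ge(1-\tau)\sqrt d$. Retain only those alternatives; this at most doubles the average success probability.

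For each retained $j$, using $1-x\ge1/2$ and $1-y\le(1+\tau)(1-x)$,
$$
b_j+\langle u_j,\theta_j\rangle\ge s\sqrt d\,(1-x-2\tau)\ge(1-4\tau)(1-\tau)\sqrt{dx(1-x)}\ge(1-\gamma)\rho_d(\log M).\quad∎
$$

*Proof of Lemma 6.* Under $N(0,I_L)$, let $\Lambda_l=\exp(\beta\xi_l-\beta^2/2)$ and $\tilde\Lambda_l=\Lambda_l1\{\xi_l\le\beta+\sqrt\beta\}$. Then $E(\Lambda_l-\tilde\Lambda_l)\to0$ and $\tilde\Lambda_l\le\exp(\beta^2/2+\beta^{3/2})=o(L)$. Hence $E|L^{-1}\sum_l\Lambda_l-1|\to0$ and $L^{-1}E\max_l\Lambda_l\to0$. These are the two assertions. ∎

## S5 Proof of Theorem 5

*The limit law.* Under STRPB, the arm counts within each stratum differ by a bounded amount. Writing $m_{n,k}$ for the conditional mean under $P_n$, the sample mean in arm $k$ equals
$$
\frac1n\sum_{i=1}^nm_{n,k}(S_i)+\bar\varepsilon_k+O(n^{-1}),
$$
where $\bar\varepsilon_k$ is the average residual in that arm. Given the strata and assignments, the residuals are independent and centered. Lyapunov's theorem, applied conditionally to the residuals and unconditionally to the first term, gives (2.1).

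The same argument applies in Stage 2, with variance $s_k^2=\|a_k\|^2+2(v_k+v_0)$. The plug-in variance estimator is consistent by the law of large numbers. So the Stage 2 Wald statistic for arm $k$ has limit law $N(\sqrt f\,h_k/s_k,1)$ and is independent of Stage 1. For $K\ge3$ we have $s_k\le\bar\sigma$.

*Part (a1).* By (2.1), Theorem 2(1) with unequal variances, and (3.2), the selected arm has $h_{\hat k}\ge\epsilon\Omega/2$ with limiting probability at least $1-\eta/2$. The procedure approves whenever the Stage 2 $p$-value is below $c_\alpha$. For such an arm, (3.2) makes this probability at least $1-\eta/2$ when $m_0$ is large.

*Part (a2).* Put $\gamma=\epsilon/8$. Add to $\sqrt n\,\hat\delta_k$ independent normal noise of variance $(1+\gamma)^2\nu^2-(K+1)v_k>0$. The limit is experiment (2.2) with residual scale $(1+\gamma)\nu$, apart from an independent shift common to all arms. This shift does not change the loss.

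Apply the rule of Theorem 2(2), with parameters $\gamma$ and $\eta/2$. The added noise makes the selection probabilities continuous in $\sqrt n\,\hat\delta$, so they converge. With limiting probability at least $1-\eta/2$, the loss is at most
$$
(1+\gamma)^2\Delta+2C\bar\sigma\le(1+\epsilon/2)\Delta,
$$
where the inequality holds for large $m_0$. On this event $h_{\hat k}\ge\epsilon\Delta/2$.

Approve by the one-sided level-$\alpha$ Wald test on Stage 2 alone. Its power for such an arm is at least $1-\eta/2$ when $m_0$ is large. Its limiting rejection probability is at most $\alpha$ for every arm with $h_k\le0$.

*Part (b).* Take $A$ from Theorem 4, and construct $\phi$ for equally likely strata. Let $P_{n,\theta,b}$ have stratum probabilities $\{1+n^{-1/2}\langle\theta,\phi(s)\rangle\}/(d+1)$ and outcomes
$$
Y(0)=\varepsilon_0,\qquad Y(k)=\langle a_k,\phi(S)\rangle+n^{-1/2}b_k+\varepsilon_k ,
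$$
where the $\varepsilon_k$ are independent $N\{0,\nu^2/(K+1)\}$ variables, independent of $S$. The population $P=P_{n,0,0}$ belongs to $\mathcal P(\sigma,\nu)$, and $\sqrt n\,\delta=b+A\theta$ exactly. Taking $\theta=0$ and $b=(1-\epsilon)\Omega e_1$, part (b1) follows from (2.1) and Theorem 4(1).

For (b2), use the pairs $(\theta^j,b^j)$ of Theorem 4(2). Let $L_{n,j}$ be the likelihood ratio of the Stage 1 data relative to $P$; the assignment probabilities cancel from it. Put $Z_n=n^{-1/2}\sum_i\phi(S_i)$, and let $\xi_{n,k}$ be the standardized sum of residuals in arm $k$.

Under $P$, given the strata and assignments, the $\xi_{n,k}$ are independent standard normal variables on the event that no arm is empty. Since the arm proportions converge to $1/(K+1)$,
$$
\log L_{n,j}=\langle\theta^j,Z_n\rangle-\tfrac12\|\theta^j\|^2+\frac{\langle b^j,\xi_n\rangle}{\nu}-\frac{\|b^j\|^2}{2\nu^2}+o_p(1),
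$$
and $(Z_n,\xi_n)\xrightarrow{d}(Z,\xi)$. The limits are the likelihood ratios of the experiment $(X,V)$ in Theorem 4. Both the $L_{n,j}$ and their limits have mean one, so the $L_{n,j}$ are uniformly integrable.

Success requires selecting an effective arm. The average success probability of any procedure is therefore at most
$$
E_P\max_k\frac1J\sum_{j=1}^JL_{n,j}\,1\{h^j_k>0\}.
$$
This converges to the best average probability of selecting an effective arm from $(X,V)$, which is at most $\eta$ by Theorem 4(2). ∎
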